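# Minimum Steiner Trees in Polynomial Space and Time $O^*(3.12^k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that finds a minimum Steiner tree for $k$ terminals in time $O^*(3.12^k)$ and polynomial space. The graph may be directed or undirected, and the costs may be arbitrary nonnegative reals, which are only added and compared. For unrestricted costs in polynomial space, this improves the bound $O^*(7.97^k)$ of Fomin et al. [5] and the recent randomized bound $O^*(3.9995^k)$ of Meng [12]. The same base is obtained for weighted set cover and the traveling salesman problem. The polynomial factors have large constant degree.

## 1. Introduction

An instance of the Steiner tree problem consists of a graph $G=(V,E)$ with $n$ nodes, costs $c:E\to\mathbb R_{\ge0}$ and a set $Y$ of $k$ terminals, which are to be connected as cheaply as possible. We work with the directed form. Here a root $\rho$ is given, and we seek a cheapest set of arcs in which all terminals can be reached from $\rho$. We assume that such a set exists. An undirected instance takes this form if each edge is replaced by two opposite arcs and one terminal is made the root.

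Logarithms are binary, and $O^*$ hides factors polynomial in the input size. Costs are stored, added and compared at unit cost. For costs written in binary, our bounds hold with an extra factor polynomial in their length.

The algorithm of Dreyfus and Wagner [3] takes time $O^*(3^k)$. Fuchs, Kern, Mölle, Richter, Rossmanith and Wang [6] reduced this to $O^*((2+\delta)^k)$ for every fixed $\delta>0$ by cutting an optimal tree into small pieces. Both algorithms need exponential space. For polynomially bounded integer costs, time $O^*(2^k)$ is possible in polynomial space [11], [13], but the time of those methods grows with the numerical value of the costs.

For unrestricted costs, progress in polynomial space has been slower. Fomin et al. obtained $4^kn^{O(\log^2k)}$ in [4] and $O^*(7.97^k)$ in [5]. Meng [12] recently passed the base 4 with a randomized algorithm for undirected graphs that takes time $O^*(4^{9600k/9601})$. The subexponential bounds of Hajiaghayi and Mittal [8] are in terms of $n$ rather than $k$.

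We recall the Dreyfus–Wagner recursion, which we need for small terminal sets and which also explains the base 4. Let $T(v,X)$ be the least cost of an arc set in which all of $X$ can be reached from $v$. Then $T(v,\emptyset)=0$, $T(v,\{x\})=\operatorname{dist}(v,x)$, and for $|X|\ge2$,

$$
T(v,X)=\min_{u\in V,\ \emptyset\ne X'\subsetneq X}\bigl(\operatorname{dist}(v,u)+T(u,X')+T(u,X\setminus X')\bigr). \tag{1}
$$

With a table, (1) yields $T(v,X)$ in time $O^*(3^{|X|})$. Without a table, one can follow Gurevich and Shelah [7]: try all balanced splits of the terminals and solve both halves from scratch. Even if the nodes shared by the halves are known, this takes about

$$
2^k\cdot2^{k/2}\cdot2^{k/4}\cdots=4^k
$$

steps.

In this paper we reach time $O^*(3.12^k)$ in polynomial space. Section 2 cuts the optimal tree into blocks of $O(\log n)$ terminals. Any collection of these blocks is optimal for the terminals it covers. Section 3 exploits this by solving all subproblems on about 40 percent of the terminals and counting which blocks occur together in their solutions. The counts produce lists of blocks, each of polynomial length. One of these lists contains every block needed to complete a known part of the optimum, and the lists can be generated and searched one at a time.

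## 2. Splitting the Tree into Blocks

Let $d$ be a large integer constant, to be fixed at the end, and put

$$
h=1+d\lceil\log 2n\rceil,\qquad s=2(d+1)h,\qquad M=1+c(E).
$$

As in [6], we cut the tree at additional terminals. A node may serve several times in this role, so we represent terminals by *tokens*.

Given nodes $v_1=\rho,v_2,\dots,v_q$, not necessarily distinct, place one token on each terminal and a token $t_j$ on $v_j$ for each $j\ge2$. For a set $A$ of tokens lying on the node set $X$, let $T_j(A)=T(v_j,X)$. As an exception, let $T_j(A)=M$ if some node of $X$ cannot be reached from $v_j$, or if $A$ contains a token $t_l$ with $l\le j$.

**Lemma 1.** *There are $q\le1+k/(h-1)$, nodes $v_2,\dots,v_q$, and a partition of the tokens into sets $A_1,\dots,A_q$ of size less than $2h$, such that $\sum_jT_j(A_j)\le T(\rho,Y)$.*

*Proof.* Start with an optimal tree, directed away from $\rho$, with a token on each terminal. While the tree holds at least $h$ tokens, take a deepest node $v$ whose subtree holds at least $h$ tokens. Call each token on $v$ an item. Also call each branch at $v$ an item, where a branch is an outgoing arc with the subtree below it. Every item holds fewer than $h$ tokens, so some collection of items holds at least $h$ and fewer than $2h$. Remove these items as one piece with root $v$, and put a new token on $v$.

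Each round lowers the number of tokens by at least $h-1$, so there are at most $k/(h-1)$ rounds. What remains is a last piece with root $\rho$.

Number the pieces in reverse order of creation. Let $v_j$ be the root of piece $j$, let $A_j$ be its tokens, and let $t_j$ be the token that replaced it. Then $t_l\in A_j$ implies $j<l$. Hence $T_j(A_j)$ is at most the cost of piece $j$. The pieces share no arcs, and the claim follows. ∎

Next we group the pieces so that all parts have equal size. This leads to the following *block partition problem*. We are given a set $I$ of $r$ indices and a set $U$ of $rs$ elements. A *block* is a pair $B=(i,A)$ with $i\in I$, $A\subseteq U$ and $|A|=s$. Its real cost $w(B)$ is supplied by a subroutine. A *packing* is a set of blocks with distinct indices and pairwise disjoint element sets. We seek a packing of $r$ blocks of least total cost.

A *skeleton* consists of a number $q\le1+k/(h-1)$, nodes $v_2,\dots,v_q$, and a division of $\{1,\dots,q\}$ into nonempty intervals $K_1,\dots,K_r$ such that

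$$
k+q-1\le rs\le(1+1/d)^2k+s. \tag{2}
$$

There are at most $2(2n)^{k/(h-1)}\le2^{k/d+1}$ skeletons.

Each skeleton defines a block partition instance. Its indices are $1,\dots,r$, and $U$ consists of the $k+q-1$ tokens and enough dummy elements to reach size $rs$. We set

$$
w(i,A)=\min\sum_{j\in K_i}T_j(A_j),
$$

where the minimum ranges over all distributions of the tokens in $A$ among sets $A_j$, $j\in K_i$. Dummies are ignored. By (1), followed by dynamic programming over $j$ and the subsets of $A$, this cost can be computed in time $O^*(3^s)$. That is polynomial, since $s=O(\log n)$.

**Lemma 2.** *The least optimum of these instances, over all skeletons, equals $T(\rho,Y)$. A packing attaining it yields a minimum Steiner tree in polynomial time.*

*Proof.* Take the sets $A_j$ of Lemma 1, and divide $\{1,\dots,q\}$ greedily into maximal intervals with at most $s$ tokens each. Every interval except the last has more than $s-2h$ tokens. There are at most $(1+1/d)k$ tokens, and $s/(s-2h)=1+1/d$, so (2) holds. Filling up each group with dummies gives a packing of cost at most $T(\rho,Y)<M$.

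Conversely, consider a packing of $r$ blocks with cost less than $M$, for any skeleton. It gives a partition $A_1,\dots,A_q$ of the tokens in which no $T_j(A_j)$ equals $M$. Unite the arc sets realizing these values. Each $t_l$ lies in some $A_j$ with $j<l$, so by induction every $v_l$ can be reached from $\rho$. Hence so can every terminal. The union therefore contains a Steiner tree that costs no more than the packing. ∎

## 3. Searching for the Optimal Blocks

We first remove ties. Fix a linear order on the blocks. Write $P\prec P'$ if the packing $P$ is cheaper than $P'$, or if their costs agree and the last block of $P\triangle P'$ lies in $P'$. This is a linear order on packings.

The *support* of a packing is the pair $(J,X)$ of the indices and elements it uses. Every pair with $|X|=|J|s$ is a support. Let $\operatorname{opt}(J,X)$ be the least packing with support $(J,X)$, and call the packings of this form *tight*. We write $P+B$ for $P\cup\{B\}$.

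**Lemma 3.** *Every subset of a tight packing is tight.*

*Proof.* Let $P\subseteq F$, and suppose that some $P'\prec P$ has the same support as $P$. Then $F'=(F\setminus P)\cup P'$ is a packing with the same support as $F$. The pairs $F',F$ and $P',P$ have the same cost difference and the same symmetric difference. So $F'\prec F$, and $F$ is not tight. ∎

Let $H$ be the binary entropy function, and put

$$
m=rs,\qquad\beta=0.405,\qquad b=\lceil\beta r\rceil,\qquad g(x)=3.1x-1.715x^2,\qquad\gamma_j=\lfloor m\,g(j/r)\rfloor.
$$

For a tight packing $P$ with $|P|\le b$, let $N(P)$ be the number of tight packings of exactly $b$ blocks that contain $P$. There is one tight packing per support, so

$$
N(\emptyset)=\binom rb\binom m{bs}\le2^{r+mH(b/r)}.
$$

Call such a $P$ *frequent* if

$$
N(P)>2^{-\gamma_{|P|}}N(\emptyset),
$$

and *rare* otherwise. The empty packing is rare.

We assume $r\ge r_0$ and $s\ge s_0$ for sufficiently large absolute constants $r_0,s_0$. Then $b\le r/2$. Moreover,

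$$
g(\beta)>0.9741>0.9739>H(\beta), \tag{3}
$$

so $2^{\gamma_b}>N(\emptyset)$. Thus every tight packing of $b$ blocks is frequent.

The *container* of a rare packing $P$ is

$$
C(P)=\{B\notin P:\ P+B\text{ is a frequent tight packing}\}.
$$

**Lemma 4.** *Let $j<b$ and $x=j/r$. Every rare packing $P$ of $j$ blocks satisfies $|C(P)|\le2r\,2^{sg'(x)}$. At most $2^{mg(x)+O(r+s)}$ of these packings have a nonempty container.*

*Proof.* A packing counted by $N(P)$ is counted by $N(P+B)$ for exactly $b-j$ blocks $B\notin P$. Therefore

$$
|C(P)|\,2^{-\gamma_{j+1}}N(\emptyset)\le(b-j)N(P)\le r\,2^{-\gamma_j}N(\emptyset).
$$

Since $g$ is concave, $\gamma_{j+1}-\gamma_j\le sg'(x)+1$. This proves the first claim.

The numbers $N(P')$, taken over all tight $P'$ with $j+1$ blocks, sum to $\binom b{j+1}N(\emptyset)$. Hence at most $2^{r+\gamma_{j+1}}$ of these $P'$ are frequent. If $C(P)\ne\emptyset$, then $P$ arises from such a $P'$ by deleting one of at most $r$ blocks. The second claim follows from $\gamma_{j+1}\le mg(x)+3.1s$. ∎

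The numbers $N(P)$ can be found without a table. Extend $P$ by depth-first search, adding blocks in increasing order of their indices, up to $b$ blocks in total. After each addition, compute the optimum for the current support by a recursive call, and abandon the branch unless the current packing is that optimum. By Lemma 3, this search visits every tight $Q\supseteq P$ with $|Q|\le b$ exactly once. We refer to it as *counting from $P$*.

All recursive calls use the same costs and the same order $\prec$. The numbers $N$ and the containers always refer to the instance of the current call.

### Algorithm SSC ("Search Small Containers")

If $r<r_0$, try all packings of $r$ blocks. Otherwise, for each support $(J,X)$ with $|J|<b$ do:

1. Compute $P=\operatorname{opt}(J,X)$ recursively and count from $P$. If $P$ is frequent, go to the next support.
2. For each block $B\notin P$ such that $P+B$ is a packing, test recursively whether $P+B$ is tight, and if so count from $P+B$. Store $C(P)$. If it is empty, go to the next support.
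3. Fix a division of $I\setminus J$ into sets $J_1,J_2$ whose sizes differ by at most one. For each partition $U\setminus X=X_1\cup X_2$ with $|X_\nu|=|J_\nu|s$, find separately for $\nu=1,2$ the least packing $F_\nu\subseteq C(P)$ with support $(J_\nu,X_\nu)$. If both exist, $P\cup F_1\cup F_2$ is a candidate.

Keep only the least candidate seen, and return it at the end.

Step 3 uses plain backtracking. It takes the indices of $J_\nu$ in order and, for each, tries all blocks of $C(P)$ with that index that fit into the unused part of $X_\nu$.

**Theorem 1.** *For $s\ge s_0$, Algorithm SSC returns $\operatorname{opt}(I,U)$.*

*Proof.* We use induction on $r$, the case $r<r_0$ being clear. Recursive calls have at most $b<r$ indices, so their answers are correct.

Let $F=\operatorname{opt}(I,U)$. By Lemma 3, all subsets of $F$ are tight. The empty set is rare, so we may choose an inclusion-maximal rare subset $P$ of $F$. Tight packings of $b$ blocks are frequent, hence $|P|<b$. By maximality, $P+B$ is frequent for every $B\in F\setminus P$. In other words,

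$$
\emptyset\ne F\setminus P\subseteq C(P).
$$

The algorithm therefore reaches Step 3 with this $P$. Among the partitions it tries is the one induced by the blocks of $F$ with indices in $J_1$ and $J_2$. These two subsets of $F$ are tight and lie in $C(P)$, so they are found as $F_1$ and $F_2$. Thus $F$ is a candidate. All candidates have support $(I,U)$, so $F$ is returned. ∎

Backtracking may be slow for a particular partition in Step 3. We therefore bound its work over all partitions together. From now on, a *step* is an evaluation of $w$ or an operation taking time polynomial in the number of elements of the original instance. Define

$$
f(\sigma)=\sigma-\tfrac12\log(2^\sigma-1).
$$

**Lemma 5.** *For a rare packing $P$ with $x=|P|/r$, Step 3 takes at most $2^{m(1-x)f(g'(x))+O(r+s)}$ steps.*

*Proof.* Put $m'=(1-x)m$ and $a=2^{g'(x)}$. Since $0\le x<\beta$, we have $3<a<9$.

Fix $\nu$ and a depth $p$. A search node at this depth consists of a packing $Q\subseteq C(P)$ of $p$ blocks and a partition whose part $X_\nu$ contains all elements of $Q$. By Lemma 4, the number of choices for $Q$ is at most

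$$
\frac{(2ra^s)^p}{p!}\le e^{2r}a^{ps}.
$$

The other part of the partition has a prescribed size $y\ge(m'-s)/2$ and avoids the elements of $Q$. By the binomial theorem, the number of choices for it is at most

$$
\binom{m'-ps}{y}\le a^{m'-ps}(a-1)^{-y}.
$$

In the product of these two bounds the depth cancels, leaving

$$
e^{2r}a^{m'}(a-1)^{-y}\le2^{m'f(g'(x))+O(r+s)}.
$$

There are at most $r+1$ depths, and each node requires one scan of the $r\,2^{O(s)}$ blocks of $C(P)$. ∎

By Lemmas 4 and 5, the total cost of Step 3 is governed by

$$
\Phi(x)=g(x)+(1-x)f(g'(x)).
$$

Larger packings $P$ are more numerous, so they must have smaller containers. We chose $g$ to make these two effects nearly cancel.

**Lemma 6.** *For $0\le x\le\beta$ we have $\Phi(x)<1.6397$.*

*Proof.* Put $z=2^{g'(x)}-1$. Then $z>2$, and $z$ decreases as $x$ grows. We have $f'(g'(x))=(z-1)/(2z)$ and

$$
-(1-x)g''(x)=3.43(1-x)=\log(z+1)+0.33.
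$$

Differentiation now gives

$$
\Phi'(x)=\frac{z-1}{2z}\bigl(\psi(z)-0.33\bigr),\qquad\text{where }\ \psi(z)=\frac{z\log z}{z-1}-\log(z+1).
$$

Furthermore,

$$
\psi'(z)=\frac1{(z-1)^2\ln2}\left(\frac{2(z-1)}{z+1}-\ln z\right).
$$

The expression in parentheses vanishes at $z=1$ and has derivative $4/(z+1)^2-1/z<0$ for $z>1$. So $\psi$ decreases in $z$. Consequently $\Phi'$ can change sign only from negative to positive, and $\Phi$ takes its maximum at an endpoint. The endpoint values are

$$
\Phi(0)=f(3.1)=1.6394\ldots,\qquad\Phi(\beta)=g(0.405)+0.595\,f(1.71085)=1.6396\ldots\ \ ∎
$$

**Theorem 2.** *For $s\ge s_0$, Algorithm SSC takes $2^{1.64rs+O(s)}$ steps. Apart from the space for evaluating $w$, it uses space $2^{O(s)}r^{O(1)}$.*

*Proof.* We first count the recursive calls made directly by one call with $r\ge r_0$. Since $b\le r/2$, the number of tight packings with at most $b$ blocks is

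$$
Z=\sum_{j\le b}\binom rj\binom m{js}\le2^{r+mH(b/r)}.
$$

The number of blocks is $D=r\binom ms\le r(er)^s$.

Outside the counting searches, Steps 1 and 2 make at most $Z(1+D)$ calls. A given tight packing $P'$ starts a counting search at most $1+|P'|\le r$ times. A given tight packing $Q$ is visited only by searches that start at one of its at most $2^r$ subsets. Each visit causes at most $D$ calls. In total there are at most

$$
Z(1+D+r2^rD)\le2^{mH(b/r)+O(r+s\log r)}
$$

calls, each with at most $b$ indices. The last bound also covers the remaining work in Steps 1 and 2.

By Lemmas 4–6, all executions of Step 3 together take at most $2^{1.6397m+O(r+s)}$ steps.

We now show by induction that $\kappa\,2^{1.64rs}$ steps suffice, where $\kappa=2^{O(s)}\ge1$ bounds the exhaustive search for $r<r_0$. For $r\ge r_0$, the estimates above bound the number of steps by

$$
\kappa\,2^{(H(b/r)+1.64\,b/r+\eta)m}+2^{(1.6397+\eta)m},\qquad\text{where }\ \eta=O\!\left(\frac1s+\frac{\log r}r\right).
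$$

The constant in $\eta$ does not depend on $r_0$ or $s_0$. By (3), $H(\beta)+1.64\beta<1.639$. If $r_0$ and $s_0$ are large enough, both exponents are therefore at most $1.6398m$, and the sum is at most $\kappa\,2^{1.64m}$.

Each active call stores one container of $r\,2^{O(s)}$ blocks, a constant number of packings and search stacks, and counters of $O(m)$ bits. At most $r+1$ calls are active at once. ∎

This gives our main result.

**Theorem 3.** *A minimum Steiner tree for $k$ terminals, in a directed or undirected graph with nonnegative real costs, can be computed deterministically in time $O^*(3.12^k)$ and polynomial space, using only additions and comparisons of costs.*

*Proof.* Take $d=\max\{3000,s_0\}$, so that $s\ge s_0$. Run Algorithm SSC for one skeleton after another and keep the cheapest result. By Lemma 2 and Theorem 1, this yields a minimum Steiner tree.

Since $s=O(\log n)$, the factor $2^{O(s)}$ and the time for one step are polynomial in $n$. By Theorem 2 the space is polynomial. By (2) and the bound on the number of skeletons, the time is $O^*(2^{\lambda k})$ with

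$$
\lambda=\frac1d+1.64\left(1+\frac1d\right)^2<1.6415<\log3.12.\ \ ∎
$$

**Remark 1.** Weighted set cover with $k$ elements, nonnegative costs and sets of any size is a directed Steiner tree problem. Join the root to each set at the cost of that set, and each set to its elements at cost zero. So it, too, can be solved in time $O^*(3.12^k)$ and polynomial space.

**Remark 2.** Theorems 1 and 2 also apply to the traveling salesman problem on $n$ cities with arbitrary real costs, symmetric or not. Put $s=d\lceil\log n\rceil$ and $r=\lfloor n/(s+1)\rfloor$. Guess the cities at positions $s+1,2(s+1),\dots,r(s+1)$ of the tour and at all later positions. There are at most $n^{r+s}\le2^{n/d+o(n)}$ guesses, and each leaves $r$ gaps of $s$ positions. Let $w(i,A)$ be the least cost of filling gap $i$ with the cities of $A$. Dynamic programming over the subsets of $A$ finds it in polynomial time. We obtain time $O^*(3.12^n)$ in polynomial space.

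**Remark 3.** The degrees of our polynomials are very large, and we have not tried to reduce them. We also do not reach the base 3 of [3] or the base $2+\delta$ of [6]. We leave open whether either is attainable in polynomial space for unrestricted costs.

**Historical Note.** Lemma 1 adapts the splitting lemma of Fuchs et al. [6]. Pieces of logarithmic size were used by Krauthgamer and Trabelsi [10] in reductions to set cover.

The idea of deriving containers from the heredity in Lemma 3 is due to Koana, Kumabe and Nederlof [9] and to Chen, Mao and Zhang [2], who applied it to set cover with small sets. The construction in [2] stores the optima of all small subproblems. The one in [9] enumerates them by depth-first search in polynomial space, in time roughly quadratic in their number. The choice of a maximal set in Theorem 1 follows an argument familiar from sunflower lemmas [1].

What we add is the use of the algorithm itself to recognize tight packings, counting in time nearly linear in their number, container sizes that shrink as $P$ grows, and the joint estimate of Lemma 5. Unlike the subexponential algorithms in [2] and [9], our results use no algorithm for satisfiability.
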